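# Identities in law between $L^2$ norms of weighted Wiener sheets and tied-down bridges

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine all identities in law between finite positive combinations of independent squared $L^2$ norms of Gaussian sheets whose coordinate factors are power-weighted Wiener processes, Brownian bridges or mean-centered Wiener processes. Given the known Karhunen-Loève eigenvalues of the factors, every such identity comes from splitting a Brownian bridge into its even and odd parts. We also consider tensor products of processes whose eigenvalues have a complete expansion $\lambda_k\sim b_2k^{-2}+b_3k^{-3}+\cdots$, with $b_2>0$. The law of the norm then determines the dimension and, with one kind of exception, the spectra of the factors up to order and scale. The exception does not occur for tied-down bridges with power weights or smooth positive weights. Both results rest on an algebraic independence theorem, which shows in particular that the zeta functions of the positive zeros of $J_\nu$, for $\nu>-1$ and $\nu\ne-\frac12$, are algebraically independent.

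## 1. Introduction and results

### 1.1. Identities between power-weighted sheets

Throughout, $W$ is a standard Wiener process on $[0,1]$, and $B(t)=W(t)-tW(1)$ is a Brownian bridge. For $\gamma>-\frac12$, the *weighted mean-centered Wiener process* of Deheuvels [5] is

$$W_\gamma(t)=\frac1{\sqrt{1+2\gamma}}\Big\{W(t^{1+2\gamma})-\int_0^1W(x^{1+2\gamma})\,dx\Big\}.\tag{1.1}$$

By a *process* we mean a centered Gaussian process $\xi$ on a cube $[0,1]^d$ whose $L^2$ norm satisfies $E\|\xi\|^2<\infty$. Its Karhunen-Loève [KL] expansion gives $\|\xi\|^2\stackrel{\rm law}{=}\sum_k\lambda_k\omega_k^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of the covariance and the $\omega_k$ are independent $N(0,1)$ variables. We write $\xi\stackrel{\rm Quad}{=}\eta$ when $\|\xi\|\stackrel{\rm law}{=}\|\eta\|$.

The covariance of the *tensor product* $\xi_1\otimes\cdots\otimes\xi_d$ is the product of the covariances of its factors. The Wiener sheet, the Kiefer process, the tied-down bridge and the mean-centered sheet are $W^{\otimes d}$, $B\otimes W$, $B^{\otimes d}$ and $W_0^{\otimes d}$, respectively.

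Let $z_{\nu,1}<z_{\nu,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$, for $\nu>-1$. The following fact is taken from [5, 6].

**Fact 1.1.** *Let $\gamma>-1$ and $\nu=1/(2(1+\gamma))$. The eigenvalues of $t^\gamma W(t)$ are $(2\nu/z_{\nu-1,k})^2$. Those of $t^\gamma B(t)$, and those of $W_\gamma$ when $\gamma>-\frac12$, are $(2\nu/z_{\nu,k})^2$.*

Hence the squared norm of any tensor product of these processes is distributed as a positive multiple of

$$Q_{\boldsymbol\nu}=\sum_{k_1,\dots,k_d\ge1}\frac{\omega_{k_1,\dots,k_d}^2}{z_{\nu_1,k_1}^2\cdots z_{\nu_d,k_d}^2},\tag{1.2}$$

where $\boldsymbol\nu=(\nu_1,\dots,\nu_d)$ is a nonempty unordered list of numbers greater than $-1$.

Many identities in law between norms of sheets are known. They have been obtained by stochastic Fubini theorems [7, 8], by KL expansions [5], by symmetries [13] and by operator methods [12]. These methods produce identities, but do not show whether others remain to be found. Our purpose is to answer this converse question.

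Decomposing $B$ into its even and odd parts about $t=\frac12$ (see Lemma 4 of [13], which follows Pycke) gives

$$4\|B\|^2\stackrel{\rm law}{=}\|B\|^2+\|W\|^2,\tag{1.3}$$

with independent terms on the right. Since $B$ and $W$ correspond to $\nu=\frac12$ and $\nu=-\frac12$, the same rule may be applied in one coordinate of a sheet. By a *splitting* we mean a replacement

$$c\,Q_{(\frac12,\nu_2,\dots,\nu_d)}\ \longrightarrow\ \tfrac c4\,Q_{(\frac12,\nu_2,\dots,\nu_d)}+\tfrac c4\,Q_{(-\frac12,\nu_2,\dots,\nu_d)}\tag{1.4}$$

of one summand by two independent summands.

**Theorem 1.1.** *Consider two finite sums of independent terms $c\,Q_{\boldsymbol\nu}$, where $c>0$, the list $\boldsymbol\nu$ and its length may vary from term to term. The two sums have the same law if and only if finitely many splittings, applied to each of them, make them identical term by term.*

The proof is given in Section 2.3.

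**Remark 1.1.** (1) Thus Fact 1.1 and (1.3) account for every identity of this form, in all dimensions. If no list contains the index $\frac12$, the law of the sum determines each of its terms.

(2) All our results concern tensor products. Fields without this structure, such as the usual $d$-variate Brownian bridge for $d\ge2$, are not covered.

Section 1.2 passes from power weights to general weights and asks when the norm of a sheet determines its factors. Section 1.3 states the algebraic independence theorem behind both results and relates it to earlier work. All proofs are collected in Section 2.

### 1.2. Tensor products of regular processes

A process on $[0,1]$ will be called *regular* if its eigenvalues have a complete asymptotic expansion $\lambda_k\sim\sum_{j\ge2}b_jk^{-j}$, with $b_2>0$. Equivalently, $\lambda_k^{-1/2}=\rho x_k$, where $\rho>0$ and, in the sense of asymptotic series,

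$$x_k\sim(k+a)\,u\Big(\frac1{k+a}\Big),\qquad a\in\mathbb R,\quad u\in\mathcal U:=1+z^2\,\mathbb R[[z]].\tag{1.5}$$

The pair $(u,a)$, with $a$ taken modulo 1, is the *type* of the sequence $(x_k)$, and of the process. Part (i) of the next fact is McMahon's expansion ([18], §15.53). Part (ii) follows from Liouville's transformation and [10], §1.5.

**Fact 1.2.** *(i) For $\nu>-1$, the sequence $z_{\nu,k}/\pi$ has type $(u_\nu,a_\nu)$, where*
$$a_\nu=\frac\nu2-\frac14,\qquad u_\nu(z)=1-\frac{4\nu^2-1}{8\pi^2}\,z^2+\cdots.$$

*(ii) Let $w\in C^\infty[0,1]$ be positive. The eigenvalues of $wB$ are the reciprocals of those of $-y''=\mu w^2y$ with $y(0)=y(1)=0$. For $wW$, the boundary conditions are $y(0)=y'(1)=0$. Both processes are regular, with $a=0$ and $a=\frac12$, respectively.*

In analogy with (1.3), we call $(\xi,\eta)$ a *splitting pair* if $4\|\xi\|^2\stackrel{\rm law}{=}\|\xi\|^2+\|\eta\|^2$, with independent terms on the right.

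**Theorem 1.2.** *Let $\xi_1,\dots,\xi_d$ and $\eta_1,\dots,\eta_{d'}$ be regular. Then*
$$\xi_1\otimes\cdots\otimes\xi_d\stackrel{\rm Quad}{=}\eta_1\otimes\cdots\otimes\eta_{d'}$$
*if and only if $d=d'$ and, after renumbering, there are constants $c_i>0$ with product 1 such that each index $i$ satisfies one of the following, with (b) and (c) occurring equally often:*

*(a) $c_i\xi_i\stackrel{\rm Quad}{=}\eta_i$;*

*(b) $(c_i\xi_i,\eta_i)$ is a splitting pair;*

*(c) $(\eta_i,c_i\xi_i)$ is a splitting pair.*

*Moreover, the eigenvalues of a splitting pair of regular processes are those of $(cB,cW)$ for some $c>0$, with finitely many terms added or removed.*

**Corollary 1.1.** *Let each of $w_1,\dots,w_d,v_1,\dots,v_{d'}$ be either a positive function in $C^\infty[0,1]$ or a power $t^\gamma$ with $\gamma>-1$. Then*
$$w_1B\otimes\cdots\otimes w_dB\stackrel{\rm Quad}{=}v_1B\otimes\cdots\otimes v_{d'}B$$
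*if and only if $d=d'$ and, after renumbering, $c_iw_iB\stackrel{\rm Quad}{=}v_iB$ for constants $c_i>0$ with product 1. If all the weights are powers, or if all are smooth and symmetric about $\frac12$, this forces $v_i=c_iw_i$.*

The exception in Theorem 1.2 has nontrivial instances, even for the Kiefer process.

**Proposition 1.1.** *There are positive $w,v\in C^\infty[0,1]$ such that $(wB,vW)$ is a splitting pair. They satisfy*
$$wB\otimes W\stackrel{\rm Quad}{=}B\otimes vW,$$
*and may be chosen so that $wB$ is not Quad-equivalent to a multiple of $B$ or of $vW$.*

These three statements are proved in Sections 2.4 and 2.5.

**Remark 1.2.** (1) When $\int_0^1w^2<\infty$, the stochastic Fubini theorem [7, 8] shows that $wB$ is Quad-equivalent to the mean-centered version of $\int_0^tw\,dW$. For such weights, Corollary 1.1 therefore applies equally to mean-centered sheets.

(2) Regularity cannot simply be dropped. If $\xi$ has eigenvalues $4^{-k}$, $k\ge1$, then $B\stackrel{\rm Quad}{=}W\otimes\xi$. Other examples of non-unique tensor factorization of spectra are given in [4].

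### 1.3. Algebraic independence of zeta functions

Put $Z_\xi(s)=\sum_k\lambda_k^{s/2}$. By Theorem 1.2 of [5] and the uniqueness theorem for Dirichlet series, $\xi\stackrel{\rm Quad}{=}\eta$ if and only if $Z_\xi=Z_\eta$. These functions multiply under tensor products, and add when independent squared norms are added. Also $Z_{c\xi}=c^sZ_\xi$. In particular, $(\xi,\eta)$ is a splitting pair exactly when $Z_\eta=(2^s-1)Z_\xi$. Our identities in law are thus polynomial relations between zeta functions.

Let $\mathcal E$ be the $\mathbb C$-algebra generated by the functions $y^{-s}$, $y>0$, and by all series

$$\sum_k\big(x_k^{-s}-\tilde x_k^{-s}\big),\qquad x_k,\tilde x_k>0,\quad x_k/k\to1,\quad x_k-\tilde x_k=O(k^{-A})\ \text{ for all }A.\tag{1.6}$$

It consists of entire functions. We write $Z\equiv Z'$ when $Z-Z'\in\mathcal E$.

Every pair $(u,a)$ is the type of some positive sequence, obtained by truncating (1.5) at a slowly increasing order. Modulo $\mathcal E$, the function $Z_{u,a}=\sum_kx_k^{-s}$ depends only on the type. With $e(x)=e^{2\pi\mathrm ix}$, we attach to each *trigonometric polynomial* $\phi(n)=\sum_ac_ae(-na)$ the function

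$$Z[u,\phi]\equiv\sum_ac_aZ_{u,a}.$$

Let $\mathbb N_R$ be the set of positive integers prime to $R$. A finite family $(u_i,\phi_i)$ is *admissible* if, for each $u\in\mathcal U$ and each $R\ge1$, the $\phi_i$ with $u_i=u$ are linearly independent on $\mathbb N_R$.

**Theorem 1.3.** *Let $(u_i,\phi_i)$, $1\le i\le r$, be admissible, and let $Z_i\equiv Z[u_i,\phi_i]$. Then $Z_1,\dots,Z_r$ are algebraically independent over $\mathcal E$.*

**Corollary 1.2.** *The functions $\zeta_\nu(s)=\sum_kz_{\nu,k}^{-s}$, for $\nu>-1$ and $\nu\ne-\frac12$, are algebraically independent over $\mathcal E$.*

The omitted function is $\zeta_{-1/2}=(2^s-1)\zeta_{1/2}$. We refer to [11] for earlier work on the individual functions $\zeta_\nu$.

**Remark 1.3.** (1) A direct approach would require knowledge of the multiplicative relations between Bessel zeros. The closest result known to us is that of Binyamini, Kiro, Kozma and Pila [2]. For one fixed $\nu\ge0$ with $\nu\ne\frac12$, they show that tuples of zeros on an algebraic variety are sparse, apart from trivial families. Such bounds do not exclude relations. Our proof uses no arithmetic information about the zeros.

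(2) Hurwitz's formula turns each $Z_i$, far to the left, into an approximate ordinary Dirichlet series. We then regard the terms $p^s$, for suitable primes $p$, as free variables and use a Jacobian. This idea goes back to Bohr and to the criterion of Shapiro and Sparer [17] (see also [14]). That criterion is formal and does not apply directly here. Our expansion is only asymptotic, and elements of $\mathcal E$ may involve every prime, so the primes must be chosen as functions of $\operatorname{Im}s$.

## 2. Proofs

### 2.1. Four lemmas

From now on $s=\sigma+\mathrm it$, and $T\to\infty$ is a parameter.

**Lemma 2.1.** *Let $E\in\mathcal E$.*

*(i) There are finite sums $E_T(s)=\sum_{y\in Y}e_yy^{-s}$, depending on $T$, in which $|Y|$, $|e_y|$, $y$ and $1/y$ are all at most $T^{o(1)}$. For every fixed $A$, they satisfy $E-E_T=O(T^{-A})$ uniformly on $|\sigma|\le A$, $|t|\le6T$. In particular, $|E|\le T^{o(1)}$ there.*

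*(ii) If $E\ne0$, then $\inf_t|E(\sigma_0+\mathrm it)|>0$ for some $\sigma_0>1$.*

*Proof.* Property (i) is preserved by sums and products, so it suffices to consider (1.6). On $|\sigma|\le m$, $|t|\le6T$, the $k$th term is $O(Tk^{m+1}|x_k-\tilde x_k|)$. The terms with $k>T^{1/m}$ therefore contribute at most $T^{-m}$ once $T$ is large. Now let $m=m(T)$ tend to infinity slowly enough.

For $\sigma>1$, the function $E$ is an absolutely convergent series $\sum e_yy^{-s}$, with finitely many $y$ in each bounded interval. Its first nonzero term dominates for large $\sigma$, which gives (ii). □

For $u\in\mathcal U$, write $u(z)^{-s}=\sum_{j\ge0}q_{u,j}(s)z^j$. Since $\log u=O(z^2)$, the polynomial $q_{u,j}$ has degree at most $j/2$. Set

$$r_{u,j}(s)=\frac{(2\pi\mathrm i)^jq_{u,j}(s)}{s(s+1)\cdots(s+j-1)}=O(|s|^{-j/2}).$$

Expanding in powers of $1/s$, we define the formal series

$$A_u(n,s)=\sum_{j\ge0}r_{u,j}(s)n^j=\sum_{m\ge0}A_{u,m}(n)s^{-m},\tag{2.1}$$

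in which $A_{u,m}$ is a polynomial of degree at most $2m$. Finally, put
$$\Lambda(s)=\Gamma(1-s)(2\pi)^{s-1}e^{\mathrm i\pi(1-s)/2}.$$
Then $\Lambda(s+1)=(2\pi\mathrm i/s)\Lambda(s)$. By Stirling's formula, $|\Lambda(s)|\asymp t^{1/2-\sigma}$ for fixed $\sigma$, as $t\to+\infty$.

**Lemma 2.2.** *Let $Z\equiv Z[u,\phi]$, and fix $\varepsilon>0$ and integers $M\ge1$ and $L\ge2M+2+M/\varepsilon$. Then $Z$ continues meromorphically to $\mathbb C$. On the line $\sigma=-L-\frac12$, uniformly for $T\le t\le5T$,*

$$\frac{Z(s)}{\Lambda(s)}=\sum_{n\le T^\varepsilon}f(n,s)n^{s-1}+O(T^{-M}),\qquad f(n,s)=\phi(n)\sum_{m<M}A_{u,m}(n)s^{-m}.\tag{2.2}$$

*Proof.* On this line $|\Lambda|\asymp T^{L+1}$, so elements of $\mathcal E$ are absorbed in the error term, by Lemma 2.1. We may therefore assume that $Z=\sum_{k\ge0}x_k^{-s}$, where (1.5) holds with $0<a\le1$. Put $y=k+a$ and $N=L+2$. We claim that, uniformly in $k$ and $t\ge1$,

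$$(x_k/y)^{-s}=\sum_{j<N}q_{u,j}(s)y^{-j}+O\big((t/y^2)^{N/2}\big).\tag{2.3}$$

If $y^2\le t$, every term is within the stated error. Suppose that $y^2>t$, and let $\ell$ be the Taylor polynomial of $\log u$ to order $N-1$. Then $\log(x_k/y)=\ell(1/y)+O(y^{-N})$, and both logarithm and polynomial are real. Hence $(x_k/y)^{-s}=e^{-s\ell(1/y)}+O(ty^{-N})$. Since $e^{-s\ell(z)}$ is bounded on $|z|\le2t^{-1/2}$, Cauchy's estimates give (2.3).

For $s$ in a compact set, the remainder in (2.3) is likewise $O(y^{-N})$. Multiplying by $y^{-s}$ and summing over $k$ therefore continues $Z$ to $\sigma>-L-1$, for arbitrarily large $L$. On our line it gives

$$Z(s)=\sum_{j\le L}q_{u,j}(s)\,\zeta(s+j,a)+O(t^{L/2+2}).$$

Here $\zeta(s,a)$ is the Hurwitz zeta function, and the term $j=L+1$ was bounded by means of $\zeta(\frac12+\mathrm it,a)=O(t)$. Hurwitz's formula ([1], Theorem 12.6) yields, for fixed $\sigma<0$,

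$$\zeta(s,a)=\Lambda(s)\Big\{\sum_{n\ge1}e(-na)n^{s-1}+O(e^{-\pi t})\Big\}.$$

Applying it to each $\zeta(s+j,a)$, we get

$$\frac{Z(s)}{\Lambda(s)}=\sum_{j\le L}r_{u,j}(s)\sum_{n\ge1}e(-na)n^{s+j-1}+O(t^{1-L/2}).$$

The terms with $j\ge2M$ are $O(t^{-M})$. For $j<2M$, replacing $r_{u,j}$ by its expansion to order $s^{-(M-1)}$ costs $O(t^{-M})$. Finally, the terms with $n>T^\varepsilon$ contribute $O(T^{\varepsilon(2M-L)})=O(T^{-M})$. □

We next consider trigonometric polynomials in $r$ variables, written as

$$\Psi(\mathbf n)=\sum_{\mathbf b}e(-\mathbf b\cdot\mathbf n)\,\psi_{\mathbf b}(\mathbf n),\tag{2.4}$$

where the $\mathbf b\in\mathbb R^r$ are distinct modulo $\mathbb Q^r$, and each $\psi_{\mathbf b}$ has period $R$ in every variable.

**Lemma 2.3.** *(i) If $\Psi$ vanishes on $\mathbb N_R^r$, so does every $\psi_{\mathbf b}$.*

*(ii) Let $\Delta(\mathbf n)=\sum_{\boldsymbol\kappa}\mathbf n^{\boldsymbol\kappa}\Psi_{\boldsymbol\kappa}(\mathbf n)$ be a finite sum, where the $\Psi_{\boldsymbol\kappa}$ are of the form (2.4) and do not all vanish on $\mathbb N_R^r$. There are $c,C>0$ with the following property. For every finite set $S$, one can find distinct primes $p_1,\dots,p_r\in\mathbb N_R\setminus S$ such that*
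$$p_j\le(C+|S|)^C\qquad\text{and}\qquad|\Delta(p_1,\dots,p_r)|\ge c.$$

*Proof.* Average $|\Psi(\mathbf p)|^2$ over the primes $X_j<p_j\le2X_j$, and let all the $X_j$ tend to infinity. By Vinogradov's theorem, the average of $e(\theta p)$ tends to 0 for irrational $\theta$ (see [9]), so the cross terms disappear. By the prime number theorem in arithmetic progressions, the limit is the mean of $\sum_{\mathbf b}|\psi_{\mathbf b}|^2$ over $((\mathbb Z/R\mathbb Z)^\times)^r$. This proves (i).

For (ii), discard the $\Psi_{\boldsymbol\kappa}$ that vanish on $\mathbb N_R^r$. Take an integer $g\ge2$ exceeding all exponents $\kappa_j$, and put $X_j=X^{g^j}$, where $X=(C'+|S|)^2$ and $C'$ is a large constant. The integers $\sum_j\kappa_jg^j$ are distinct; let $\boldsymbol\kappa$ give the largest. The mean square of the bounded function $\Psi_{\boldsymbol\kappa}$ has a positive limit. The proportion of tuples that meet $S$ tends to 0 as $C'\to\infty$, uniformly in $S$. Hence some tuple avoiding $S$ has $|\Psi_{\boldsymbol\kappa}(\mathbf p)|\ge2c$, for a fixed $c>0$. The other terms of $\Delta(\mathbf p)$ are $O(\mathbf p^{\boldsymbol\kappa}/X)$, so $|\Delta(\mathbf p)|\ge c$ when $C'$ is large. □

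Fix an admissible family $(u_i,\phi_i)$, $1\le i\le r$. Let $R$ be a common denominator of all rational differences between the frequencies of the $\phi_i$. Define $\Delta_m$ by the formal expansion

$$\det\big(\phi_i(n_j)A_{u_i}(n_j,s)\big)_{1\le i,j\le r}=\sum_{m\ge0}\Delta_m(\mathbf n)s^{-m}.\tag{2.5}$$

Each $\Delta_m$ is a polynomial in $\mathbf n$ whose coefficients are of the form (2.4).

**Lemma 2.4.** *Some $\Delta_m$ does not vanish identically on $\mathbb N_R^r$.*

*Proof.* It suffices to show that the functions $n\mapsto\phi_i(n)A_{u_i}(n,s)$ on $\mathbb N_R$ are linearly independent over the field $\mathbb K=\mathbb C((1/s))$. Suppose that a combination with coefficients $k_i\in\mathbb K$ vanishes. By (2.1), the coefficient of each power of $s$ in this combination is a finite sum $\sum_jn^j\Psi_j(n)$. By Lemma 2.3(ii), every $\Psi_j$ vanishes on $\mathbb N_R$. Hence $\sum_ik_i\phi_i(n)r_{u_i,j}(s)=0$ for all $j$ and all $n\in\mathbb N_R$. Equivalently,

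$$\sum_u\Big(\sum_{i:\,u_i=u}k_i\phi_i(n)\Big)u(z)^{-s}=0\quad\text{in }\mathbb K[[z]].$$

The Wronskian in $z$ of the series $u^{-s}$ is $\prod_uu^{-s}$ times a polynomial in $s$. The leading coefficient of this polynomial is the Vandermonde determinant of the series $-u'/u$. These are distinct, because the $u$ are distinct and $u(0)=1$. The Wronskian is thus nonzero, and each inner sum vanishes on $\mathbb N_R$. Admissibility, applied to each power of $s$, now gives $k_i=0$ for all $i$. □

### 2.2. Proof of Theorem 1.3

Suppose that $\sum_{|\alpha|\le D}E_\alpha Z^\alpha=0$, where $E_\alpha\in\mathcal E$ and $Z^\alpha=\prod_iZ_i^{\alpha_i}$. Suppose also that $E_\beta\ne0$ for some $\beta$ with $|\beta|=D\ge1$. Let $\mu$ be the least index for which $\Delta_\mu$ does not vanish on $\mathbb N_R^r$. We fix

$$K=4\mu+1,\qquad M=2D(K+1)+2,\qquad\varepsilon=1/(8D),$$

and then $L$ and $\sigma=-L-\frac12$ as in Lemma 2.2. Constants below may depend on all these choices, but not on $T$.

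*Step 1. An approximate relation.* Let $f_i$ be the function in (2.2) attached to $Z_i$. Put

$$F_i(s)=\sum_{n\le T^\varepsilon}f_i(n,s)n^{s-1},\qquad P_s(X)=\sum_{|\alpha|=D}E_{\alpha,T}(s)X^\alpha,\qquad H(s)=P_s\big(F_1(s),\dots,F_r(s)\big),$$

with $E_{\alpha,T}$ given by Lemma 2.1. We have $f_i(n,s)=O(n^{2M})$ for $\operatorname{Re}s\le\sigma$. Hence $F_i=O(1)$ and $|H|\le T^{o(1)}$ on the whole line $\operatorname{Re}s=\sigma$. Dividing the relation by $\Lambda^D$ and using Lemmas 2.1 and 2.2, we obtain

$$|H(\sigma+\mathrm it)|\le T^{-M+o(1)}\qquad\text{for }T\le t\le5T.\tag{2.6}$$

By construction,

$$H(s)=\sum_{y\in Y}\ \sum_{n\le T^{1/8}}c_{y,n}(s)\,(n/y)^s,\tag{2.7}$$

where $|Y|\le T^{o(1)}$ and each $s^{DM}c_{y,n}(s)$ is a polynomial. We call the numbers $\log(n/y)$ the *frequencies* of $H$.

*Step 2. The choice of primes.* Put $\delta=T^{-1/2}$, and consider the fractions $n/n'$ with $n,n'\le T^{1/8}$. The logarithms of two distinct such fractions differ by at least $\log(1+T^{-1/4})>2\delta$. For each pair $y,y'\in Y$, at most one of these fractions therefore satisfies $|\log(n/n')-\log(y/y')|<\delta$.

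Let $S$ be the set of primes that divide the numerator or denominator of one of these exceptional fractions, taken in lowest terms. Then $|S|\le|Y|^2\log T\le T^{o(1)}$. By Lemma 2.3, there are distinct primes $p_1,\dots,p_r\in\mathbb N_R\setminus S$ with

$$p_j\le T^{o(1)}\qquad\text{and}\qquad|\Delta_\mu(\mathbf p)|\ge c>0.\tag{2.8}$$

Let $\mathbf l(n)$ be the vector of exponents of $p_1,\dots,p_r$ in $n$. By the definition of $S$, the frequencies in (2.7) satisfy

$$\mathbf l(n)\ne\mathbf l(n')\quad\Longrightarrow\quad|\log(n/y)-\log(n'/y')|\ge\delta.\tag{2.9}$$

*Step 3. Separation of frequencies.* Let $H_{\mathbf l}$ be the part of (2.7) with $\mathbf l(n)=\mathbf l$, and let $U$ be the $\delta/2$-neighborhood of its frequencies. Fix a smooth probability density $\theta$ supported in $[-\frac14,\frac14]$, and let $g$ be the convolution of $1_U$ with $\delta^{-1}\theta(\cdot/\delta)$. By (2.9), $g=1$ near each frequency of $H_{\mathbf l}$, and $g=0$ near all the other frequencies of $H$.

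Write $g(x)=\int\psi(\tau)e^{\mathrm ix\tau}d\tau$. Since $U$ has measure at most $\delta T^{1/8}|Y|$, we have, for every $A$,

$$|\psi(\tau)|\le C_A\,\delta\,T^{1/8}|Y|\,(1+\delta|\tau|)^{-A}.$$

All derivatives of $g$ vanish at the frequencies of $H$, and $s^{DM}c_{y,n}(s)$ is a polynomial. Term by term, we therefore get

$$s^{DM}H_{\mathbf l}(s)=\int_{\mathbb R}\psi(\tau)\,(s+\mathrm i\tau)^{DM}H(s+\mathrm i\tau)\,d\tau.$$

Let $2T\le t\le4T$. For $|\tau|\le T$ we use (2.6). For $|\tau|>T$ we have $\delta|\tau|\ge|\tau|^{1/2}$, so this range contributes less than any fixed power of $1/T$. It follows that $|H_{\mathbf l}(s)|\le T^{-M+1/8+o(1)}$, uniformly in $\mathbf l$. At most $T^{1/8}$ vectors $\mathbf l$ occur, whence

$$\sum_{\mathbf l}|H_{\mathbf l}(\sigma+\mathrm it)|\le T^{1-M}\qquad\text{for }2T\le t\le4T.\tag{2.10}$$

For such $s$, define a polynomial map $\Phi=(\Phi_1,\dots,\Phi_r)$ of $\mathbf z\in\mathbb C^r$ by

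$$\Phi_i(\mathbf z)=\sum_{n\le T^\varepsilon}f_i(n,s)\,n^{s-1}\,\mathbf z^{\mathbf l(n)}.$$

Since $\mathbf l(nn')=\mathbf l(n)+\mathbf l(n')$, we have $P_s(\Phi(\mathbf z))=\sum_{\mathbf l}H_{\mathbf l}(s)\mathbf z^{\mathbf l}$. On the closed unit polydisc, therefore,

$$\Phi=O(1)\qquad\text{and}\qquad|P_s\circ\Phi|\le T^{1-M}.\tag{2.11}$$

*Step 4. A lower bound for the Jacobian.* We have $\det\Phi'(0)=(p_1\cdots p_r)^{s-1}J(s)$, where

$$J(s)=\det\Big(\sum_mf_i(p_jm,s)\,m^{s-1}\Big)_{1\le i,j\le r}.$$

The sum runs over the integers $m\le T^\varepsilon/p_j$ prime to $p_1\cdots p_r$, and includes $m=1$ when $T$ is large. The function $J$ is holomorphic on the half-plane $\operatorname{Re}s\le\sigma$, and is bounded there by $T^{o(1)}$.

At the point $s^*=\sigma-T+3\mathrm iT$, the terms with $m\ge2$ contribute at most $2^{-T}T^{o(1)}$. Since $M>\mu$, it follows from (2.5), (2.8) and the minimality of $\mu$ that

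$$J(s^*)=\Delta_\mu(\mathbf p)(s^*)^{-\mu}+O(T^{-\mu-1+o(1)}),\qquad\text{so that}\qquad|J(s^*)|\ge T^{-\mu-o(1)}.$$

We now use Poisson's inequality,

$$\log|J(s^*)|\le\int_{\mathbb R}\log|J(\sigma+\mathrm it)|\,\frac{T\,dt}{\pi(T^2+(t-3T)^2)}.$$

It shows that the set where $|J(\sigma+\mathrm it)|<T^{-K}$ has mass at most $\mu/K+o(1)<\frac14$ for the Cauchy law on the right. This law gives mass $\frac12$ to $[2T,4T]$, and its density is at most $1/(\pi T)$. Hence

$$G=\{t\in[2T,4T]:|J(\sigma+\mathrm it)|\ge T^{-K}\}$$

has Lebesgue measure at least $\pi T/4$. In particular, some interval $I$ of length 1 meets $G$ in a set of measure at least $\frac13$.

*Step 5. The contradiction.* Let $t\in G$ and $\kappa=T^{-K-1}$, so that $|\det\Phi'(0)|\ge\kappa$. By (2.11) and Cauchy's estimates, $\Phi'(0)^{-1}=O(1/\kappa)$, and $\Phi'(\mathbf z)-\Phi'(0)=O(|\mathbf z|)$ for $|\mathbf z|\le\frac12$. Thus, for small constants $c_1,c_2>0$, the map

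$$\mathbf z\mapsto\mathbf z-\Phi'(0)^{-1}\big(\Phi(\mathbf z)-\mathbf w\big)$$

is a contraction of the ball $|\mathbf z|\le c_1\kappa$ into itself whenever $|\mathbf w-\Phi(0)|\le c_2\kappa^2$. Every such $\mathbf w$ lies in the image of the unit polydisc, so $|P_s(\mathbf w)|\le T^{1-M}$ by (2.11). Cauchy's estimate for the constant $\partial^\beta P_s=\beta!\,E_{\beta,T}(s)$, together with Lemma 2.1, gives

$$E_\beta(\sigma+\mathrm it)=O(\kappa^{-2D}T^{1-M})=O(T^{-1})\qquad\text{for }t\in G.$$

Let $t_0$ be the midpoint of $I$, and let $\sigma_0$ be given by Lemma 2.1(ii) for $E_\beta$. Consider the right half of the disc with center $\sigma+\mathrm it_0$ and radius $\sigma_0-\sigma+1$. On this half-disc, $|E_\beta|\le T^{o(1)}$. Its shape does not depend on $T$, so the harmonic measure of $\sigma+\mathrm i(G\cap I)$, seen from $\sigma_0+\mathrm it_0$, is at least a constant $c_3>0$. The two-constants theorem (see [16], Chapter 4) yields

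$$|E_\beta(\sigma_0+\mathrm it_0)|\le T^{-c_3+o(1)}\to0.$$

This contradicts the choice of $\sigma_0$. □

### 2.3. Proofs of Corollary 1.2 and Theorem 1.1

We begin with an observation on families with two members.

**Lemma 2.5.** *The family $(u,e(-na))$, $(u',e(-na'))$ is admissible unless $u=u'$ and $2(a-a')\in\mathbb Z$.*

*Proof.* If it is not admissible, then $u=u'$ and $e(n(a-a'))$ is constant on some $\mathbb N_R$. Taking $n=1$, $R+1$ and $2R-1$ shows that $R(a-a')$ and $(2R-2)(a-a')$ are integers. Hence so is $2(a-a')$. □

*Proof of Corollary 1.2.* By Fact 1.2, $\pi^s\zeta_\nu\equiv Z[u_\nu,e(-na_\nu)]$, and $\pi^s$ is a unit of $\mathcal E$. Two distinct indices can share the same series $u_\nu$ only if they are $\nu$ and $-\nu$, with $0<\nu<1$. In that case $2(a_\nu-a_{-\nu})=2\nu$, which is an integer only for $\nu=\frac12$. By Lemma 2.5, every finite family that omits $-\frac12$ is admissible, and Theorem 1.3 applies. □

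*Proof of Theorem 1.1.* The zeta function of $cQ_{\boldsymbol\nu}$ is $c^{s/2}\prod_i\zeta_{\nu_i}$. Since $\zeta_{-1/2}=(2^s-1)\zeta_{1/2}$, splittings preserve the law.

For the converse, write each coefficient as $c=c_04^{-j}$, with $1\le c_0<4$ and $j\in\mathbb Z$, and call $j$ the *level* of the term. Let $N$ exceed all levels in both sums. A splitting replaces one term by two terms of the next level. After finitely many splittings, we may therefore assume that every term containing the index $\frac12$ has level $N$.

Consider a term with $m$ indices equal to $\frac12$ and $n-m$ indices equal to $-\frac12$. Its zeta function is

$$c_0^{s/2}\,2^{-js}(2^s-1)^{n-m}\cdot\zeta_{1/2}^{\,n}\prod_{\nu_i\ne\pm1/2}\zeta_{\nu_i}.$$

If the two sums have the same law, Corollary 1.2 allows us to compare the coefficients of each monomial in the $\zeta_\nu$. The monomial fixes $n$ and the indices other than $\pm\frac12$. Different values of $c_0$ involve disjoint sets of exponentials, so we may fix $c_0$ as well.

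With $X=2^s$, we are left with a linear relation between the functions $X^{-j}$, $j\in\mathbb Z$, and $X^{-N}(X-1)^{-m}$, $m\ge1$. These are linearly independent, as the order of the pole at $X=1$ shows. Each term thus occurs equally often in the two sums. □

### 2.4. Proof of Theorem 1.2

Put $u_{[h]}(z)=u(hz)$. For an integer $h\ge1$, let $V_h\phi(n)=\phi(n/h)$ when $h$ divides $n$, and $V_h\phi(n)=0$ otherwise.

If $(x_k)$ has type $(u_{[h]},a)$, then $(x_{hk+l}/h)_k$ has type $(u,(a+l)/h)$. Hence

$$h^sZ_{u_{[h]},a}\equiv\sum_{l=0}^{h-1}Z_{u,(a+l)/h}.\tag{2.12}$$

By linearity, this may be written as

$$Z[u,V_h\phi]\equiv h^{s-1}Z[u_{[h]},\phi].\tag{2.13}$$

**Lemma 2.6.** *Given finitely many types, there is an admissible family $(u_i,\phi_i)$ such that each corresponding function $Z_{u,a}$ is a linear combination, over $\mathcal E$, of 1 and the $Z[u_i,\phi_i]$.*

*Proof.* The positive rationals act on $\mathcal U\times\mathbb R/\mathbb Q$ by $h\cdot(u,b)=(u_{[h]},hb)$. The point $(1,0)$ is fixed, and every other point has trivial stabilizer. Each given type defines a point of this space.

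In each orbit that occurs, choose a base point $(u,b)$ such that the given points of this orbit are $h\cdot(u,b)$, with $h$ a positive integer. Fix a real representative $b$, taking $b=0$ for the fixed point. By (2.13), each given function is, modulo $\mathcal E$, a multiple of some $Z[u,e(-nb)\psi(n)]$, with $\psi$ periodic. Let $R$ be a common period of these $\psi$. Sorting the integers $n$ by $\gcd(n,R)$, we obtain

$$e(-nb)\psi(n)=\sum_{h\mid R}V_h\Big[e(-nhb)\,\psi(hn)\,1_{\{\gcd(n,R/h)=1\}}\Big].$$

By (2.13) again, the required functions are spanned by 1 and the functions attached to the pairs

$$\big(u_{[h]},\ e(-nhb)\chi(n)\big),\qquad h\mid R,\quad\chi\text{ a Dirichlet character modulo }R/h.\tag{2.14}$$

For the fixed point, we make a further reduction. If $\chi$ modulo $R'$ is induced by the primitive character $\chi^*$, Möbius inversion expresses $\chi$ as a linear combination of the $V_l\chi^*$, $l\mid R'$. By (2.13), we may replace the pairs (2.14) of this orbit by the pairs $(1,\chi^*)$, where $\chi^*$ runs over the primitive characters whose conductor divides $R$.

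It remains to check that the resulting family is admissible. Suppose that a combination of second entries, all with the same first entry, vanishes on $\mathbb N_{R''}$. We may assume that $R$ divides $R''$. By Lemma 2.3(i), the part belonging to each frequency class modulo $\mathbb Q$ vanishes separately. The first entry and this class determine the orbit and, except at the fixed point, the integer $h$. Each part is therefore one exponential times a combination of characters that are distinct on $(\mathbb Z/R''\mathbb Z)^\times$. All its coefficients vanish. □

Let $\mathcal F$ denote the field of fractions of $\mathcal E$.

**Lemma 2.7.** *Let $Z$ and $Z'$ be the zeta functions of sequences of types $(u,a)$ and $(u',a')$, and suppose that $Z'/Z\in\mathcal F$. Then either $Z'=Z$ or, after exchanging $Z$ and $Z'$ if necessary, the types are $(1,0)$ and $(1,\frac12)$ and $Z'=(2^s-1)Z$.*

*Proof.* By Theorem 1.3, $Z\notin\mathcal F$. If the types agree, then $(Z'/Z-1)Z\in\mathcal E$, which forces $Z'=Z$.

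Otherwise, Theorem 1.3 and Lemma 2.5 give $u'=u$ and $a'=a+\frac12$ modulo 1. By (2.12), the function $Z''=2^{-s}(Z+Z')$ satisfies $Z''\equiv Z_{u_{[2]},2a}$. Also $Z''/Z\in\mathcal F$. The same two results, applied to $Z$ and $Z''$, give $u_{[2]}=u$ and $2a\in\mathbb Z$. Thus $u=1$, and we may assume that $a=0$. Now (2.12) gives $Z'-(2^s-1)Z\in\mathcal E$. Since this difference lies in $\mathcal FZ$, it is zero. □

*Proof of Theorem 1.2.* Sufficiency follows by multiplying zeta functions. Conversely, suppose that $\prod_iZ_{\xi_i}=\prod_jZ_{\eta_j}$.

By Lemma 2.6 and Theorem 1.3, all the factors are polynomials of degree at most 1, with coefficients in $\mathcal E$, in finitely many algebraically independent functions. Each factor has degree exactly 1, because it is unbounded as $s\downarrow1$, while elements of $\mathcal E$ are entire. Unique factorization of polynomials over $\mathcal F$ gives $d=d'$ and, after renumbering, $Z_{\eta_i}/Z_{\xi_i}\in\mathcal F$. By Lemma 2.7,

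$$Z_{\eta_i}=c_i^s\,(2^s-1)^{\epsilon_i}Z_{\xi_i},\qquad c_i>0,\quad\epsilon_i\in\{0,1,-1\}.$$

The three values of $\epsilon_i$ are the cases (a), (b) and (c). Taking the product over $i$, we get $(\prod_ic_i)^s(2^s-1)^{\sum_i\epsilon_i}=1$. Letting $s\to0$ shows that $\sum_i\epsilon_i=0$, and then $\prod_ic_i=1$.

Finally, let $(\xi,\eta)$ be a splitting pair of regular processes. By Lemma 2.7, their types are $(1,0)$ and $(1,\frac12)$. Rescale both so that $\rho=1$ for $\xi$. For each large integer $n$, the sequence $(x_k)$ of $\xi$ then has exactly one term $n+\delta_n$ near $n$, and $\delta_n\to0$. The identity $2^sZ_\xi=Z_\xi+Z_\eta$ shows that twice any term of this sequence is again a term. Hence $\delta_{2n}=2\delta_n$ for large $n$, which forces $\delta_n=0$. It follows that $Z_\xi-\sum_nn^{-s}$ is a finite sum, and so is $Z_\eta-\sum_n(n-\frac12)^{-s}$. □

### 2.5. Proofs of Corollary 1.1 and Proposition 1.1

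We shall use Liouville's transformation. For smooth positive $w$, put $x=\int_0^tw$ and $g(x)=w(t)^{1/2}$. The substitution $Y=gy$ turns $-y''=\mu w^2y$ into

$$-Y''+qY=\mu Y,\qquad q=g''/g,\qquad\text{and we have}\qquad t=\int_0^xg^{-2}.\tag{2.15}$$

The next fact is due to Borg [3] for part (i). Part (ii) is the explicit eigenvalue shift of [15], Chapter 6.

**Fact 2.1.** *Consider the Dirichlet problem for $-Y''+qY=\mu Y$ on a fixed compact interval, with $q$ smooth and symmetric about the midpoint.*

*(i) The eigenvalues determine $q$ among such potentials.*

*(ii) Any one eigenvalue can be moved to any position that preserves the strict ordering of the spectrum, the others being fixed, by passing to another smooth symmetric potential.*

*Proof of Corollary 1.1.* By Facts 1.1 and 1.2, none of the weighted bridges has type $(1,\frac12)$. Indeed, smooth weights give $a=0$, while for $\nu>0$ the equality $u_\nu=1$ requires $\nu=\frac12$, and then $a_\nu=0$. Lemma 2.7 therefore excludes cases (b) and (c) of Theorem 1.2. This proves the first statement.

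For powers, the sequences $z_{\nu,k}$ and $z_{\nu',k}$, with $\nu,\nu'>0$, are proportional only when $\nu=\nu'$, by Fact 1.2(i).

For a smooth symmetric weight $w$, the spectrum determines the length $\int_0^1w$ of the $x$-interval through its leading asymptotics. It then determines $q$, by Fact 2.1(i). The symmetric solution $g$ of $g''=qg$ is unique up to a factor, which is fixed by $\int g^{-2}=1$. Thus (2.15) recovers $w$. □

*Proof of Proposition 1.1.* Starting from $q=0$ on $[0,1]$, Fact 2.1(ii) provides two smooth symmetric potentials for which the numbers $\sqrt{\mu_k}/\pi$ are, respectively,

$$\tfrac32,\ 2,\ 3,\ 4,\ 5,\dots\qquad\text{and}\qquad\tfrac32,\ \tfrac74,\ 2,\ 4,\ 5,\ 6,\dots.$$

In both cases $\mu_1>0$, so a nonzero symmetric solution of $g''=qg$ has no zero on $[0,1]$. Take it positive, with $\int_0^1g^{-2}=1$. Reversing (2.15), we obtain smooth positive symmetric weights $w$ and $\tilde w$ with these two Dirichlet spectra.

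Put $v(t)=\tilde w(t/2)$. The symmetric eigenfunctions for $\tilde w$ are those of odd index, and they satisfy $y'(\frac12)=0$. Hence the eigenvalues of $vW$ are $4/\mu_{2k-1}$, taken from the second spectrum. The numbers $\lambda_k^{-1/2}/\pi$ for $wB$ and $vW$ are therefore

$$\tfrac32,\ 2,\ 3,\ 4,\dots\qquad\text{and}\qquad\tfrac34,\ 1,\ \tfrac52,\ \tfrac72,\dots.$$

The union of these two lists is the first list divided by 2. Thus $Z_{vW}=(2^s-1)Z_{wB}$, so that $(wB,vW)$ is a splitting pair and

$$Z_{wB}Z_W=(2^s-1)Z_{wB}Z_B=Z_BZ_{vW}.$$

The first list is proportional neither to $1,2,3,\dots$ nor to the second list. □
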